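\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tq}{\triangleq}
\newcommand{\dd}{{\rm d}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\bth}{\overline{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}{{\rm fr}_{t}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}
\title{LyLA-Therm with Designed Temperature Laws: Almost Sure Tracking and
Globally Optimal On-Trajectory Learning in Time Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LyLA-Therm controller of Akbari, Patil, and Dixon adapts the weights of a
deep neural network by a Langevin equation. Its stability theorem asserts,
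with a positive risk of failure, an ultimate bound that is at least the radius
of the weight search space. This paper shows that suitable temperature laws
give asymptotic tracking and global learning with probability one. The plant
is again fully actuated, with known control effectiveness and unknown
continuous drift. The weights are reflected in a compact convex set, and the
forgetting factor is integrable in time. No convexity of the loss, persistence
of excitation, or favorable initial weights are needed. A logarithmic
temperature law, which uses no information about the drift, keeps the tracking
error in a shrinking funnel. Apart from a polynomially vanishing fraction of
time, it also keeps the on-trajectory approximation error below the globally
optimal uniform error plus any fixed margin. For recurrent references and a
positive optimal error, the exact occupation exponent of every open set of
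weights is found. A saturated law, under a semiglobal gain condition, gives
asymptotic tracking and convergent weights whenever its amplitude exceeds the
reconstruction error, with no allowance for a Taylor remainder. The quadratic
law of the original work is also analyzed.
\end{abstract}

\section{Introduction}

An adaptive law moves the weights of a neural network across an energy
landscape. For a deep neural network (DNN) the landscape is nonconvex, and a
gradient law can stall far from the best weights. Thermal fluctuations offer a
way out, provided that they persist while the network is poor and subside once
it is good. In a feedback loop the quality of the network is not measured
directly, so the temperature must infer it from the tracking error.

Lyapunov-based DNN controllers treat the nonconvexity as a disturbance. The
network is linearized in its weights, and feedback dominates the Taylor
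remainder \cite{Patil22,ResNet}. For example, \cite[Thm.~1]{ResNet} gives
asymptotic tracking when a sliding gain exceeds
$\overline{\eps}+\overline{\Delta}$, where $\overline{\eps}$ bounds the
reconstruction error and $\overline{\Delta}$ bounds the remainder. The same
expansion is used with recorded data in \cite{Hart}.

Akbari, Patil, and Dixon \cite{APD} introduced the Lyapunov-based Langevin
Adaptive Thermodynamic (LyLA-Therm) controller, in which the weights diffuse
at a temperature set by the tracking error. Their Theorem~1 asserts that the
tracking and weight errors stay in a ball with probability at least
$1-\vartheta$, where $\vartheta>0$. The radius of this ball is never less than
the radius $\bth$ of the search space.\footnote{In the notation of \cite{APD},
${\tt b}_1\geq\sigma\bth^2/2$ and ${\tt b}_2\leq\sigma/2$, so
$\lambda/\alpha_1\geq{\tt b}_1/{\tt b}_2\geq\bth^2$.} The noise enters that
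analysis only as a cost. Patil \cite{Patil26} subsequently described
constrained stochastic adaptation as a reflected Langevin process, with its
Gibbs law and free-energy balance. The recent results \cite{Zhang,Li} on
nonlinear parameterizations concern noise-driven discrete-time plants rather
than Langevin updates.

Error-driven exploration has been studied in other settings. Tyukin et al.\
\cite{Tyukin08,Tyukin13} estimate nonlinear parameters by a deterministic
search whose speed is modulated by an output error. In optimization,
diffusions whose intensity depends on the objective concentrate near global
minimizers \cite{ERY,BM}, and Langevin exploration can be followed by gradient
descent \cite{KM}. Those methods evaluate a fixed objective. The adaptive law
considered here sees only the present tracking error, along a reference that
need not repeat.

In this paper, the exploration in LyLA-Therm is proved to succeed. The plant,
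the controller, and the form of the update law are those of \cite{APD}. Two
changes are made: the projection is realized as a reflection, and the
forgetting factor $\sigma$ may depend on time. The contributions are:
\begin{enumerate}
\item Heat inequality: the accumulated temperature and tracking error of a
bounded solution are controlled by the integrals of $\sigma$ and of the radius
within which the feedback is weaker than a level just above the best
reconstruction error (Theorem~\ref{thm:heat}).
\item Convergence: for a saturated temperature law, integrable $\sigma$, and a
semiglobal gain condition, any amplitude above $\overline{\eps}$ gives almost
sure asymptotic tracking and convergent weights. The term $\overline{\Delta}$
is absent. One added integrator removes the need to know $\overline{\eps}$
(Theorem~\ref{thm:sat}).
\item Global optimality: for a logarithmic law and integrable $\sigma$, with
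no gain condition, tracking is asymptotic and the excess of the approximation
error over the optimal uniform error vanishes in time average, almost surely.
For recurrent references and a positive optimum, the occupation times of the
weights have exact exponents, which do not depend on barrier heights
(Theorem~\ref{thm:log}).
\item Quadratic law: for the law $\mu\propto e$ simulated in \cite{APD}, with
constant $\sigma>0$ and a nontrivial drift, the weights return forever to
every open set. For almost periodic references and a positive loss, the
high-gain limit of the mean-square error is computed and bounded in terms of
the global optimum (Theorem~\ref{thm:quad}).
\end{enumerate}
The tracking envelope in the third contribution uses the known mechanism of
funnel control \cite{Funnel}; the new assertion there concerns learning.
Smoothed sign functions with integrable width and integral gain adaptation are
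standard in robust control \cite{CL}. The proofs also borrow the exponential
scale function of one-dimensional diffusion theory and, for
Theorem~\ref{thm:quad}, classical averaging \cite{Kushner}.

\section{Preliminaries}

Euclidean and induced norms are denoted by $\nm{\cdot}$, and ``a.s.'' means
almost surely. The fraction of the interval $[0,t]$ on which a property holds
is denoted by $\fr\{\cdot\}$. Processes are adapted to a filtration
$\mathbb{F}_t$ satisfying the usual conditions, $\omega$ is a standard
$p$-dimensional Wiener process, and $\langle N\rangle$ is the quadratic
variation of $N$. The following facts are standard \cite[Chs.~IV--V]{RY}.

\begin{lem}\label{lem:mart}
Let $N$ be a continuous local martingale with $N(0)=0$.
\begin{enumerate}
\item[(i)] For $\lambda>0$, the variable
$\Xi=\sup_t(\lambda N-\frac{\lambda^2}{2}\langle N\rangle)$ satisfies
${\rm P}(\Xi>\xi)\leq\exp(-\xi)$.
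\item[(ii)] A.s., $N$ converges if $\langle N\rangle$ is bounded, and
$N/\langle N\rangle\to0$ otherwise.
\item[(iii)] On a possibly enlarged space, $N={\sf w}(\langle N\rangle)$ for a
Brownian motion ${\sf w}$ independent of $\mathbb{F}_0$.
\end{enumerate}
\end{lem}

The search space $\Theta\subset\RR^p$ is compact and convex, has a smooth
boundary, and contains $0$ in its interior. Let
$\bth\tq\max_{\Theta}\nm{\theta}$. A process $\hth\in\Theta$ is reflected if
its equation contains a term $-\dd\mathfrak{k}$, where $\mathfrak{k}$ is
continuous, has locally bounded variation, and moves only when
$\hth\in\partial\Theta$, along the outward normal. By convexity,
\begin{equation}
(\hth-\theta)^\top\dd\mathfrak{k}\geq0\qquad\text{for all }\theta\in\Theta.
\label{eq:refl}
\end{equation}
A reflected equation on $\RR^m\times\Theta$ with bounded continuous
coefficients has a weak solution for all time \cite[Thm.~4.2]{Tanaka}. The
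results below hold for every weak solution, so uniqueness is not needed.

\subsection{Deep Neural Network Model}

The network is a map $\Phi:\RR^n\times\RR^p\to\RR^n$ with weight Jacobian
$\Phi'\tq\partial\Phi/\partial\theta$.

\begin{assumption}\label{as:net}
The maps $\Phi$ and $\Phi'$ are continuous.
\end{assumption}

This covers the fully connected DNNs of \cite{APD}, of any depth and width.

\section{Dynamics and Control Objective}

The plant is
\begin{equation}
\dot{x}=f(x)+g(x)u,\label{eq:plant}
\end{equation}
where $x\in\RR^n$ is measured, $f$ is unknown and continuous, and $g$ is
known, continuous, and of full row rank, with right inverse
$g^+\tq g^\top(gg^\top)^{-1}$. The objectives are to drive $e\tq x-x_d$ to
zero and to learn $f$ along the reference $x_d$.

\begin{assumption}\label{as:ref}
The reference is $\mathcal{C}^1$, $\nm{x_d}\leq\overline{x}_d$, and
$\dot{x}_d$ is bounded.
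\end{assumption}

Assumptions \ref{as:net} and \ref{as:ref} hold throughout. Let $\Gamma$ be the
set of limit points of $x_d(t)$ as $t\to\infty$. The reference is called
\emph{recurrent} if, for each $\delta>0$, there is $S>0$ such that every point
of $\Gamma$ is within $\delta$ of $x_d([t,t+S])$ for all $t\geq0$. Constant,
periodic, and almost periodic references are recurrent, so this is not an
excitation condition. It is assumed only where stated.

\section{Control Design}

\subsection{Feedforward DNN Approximation}

Select $R>\nm{e(0)}$ and let $\Omega\tq\{x:\nm{x}\leq\overline{x}_d+R\}$.
With $F(x,\theta)\tq f(x)-\Phi(x,\theta)$, define
\[
M\tq\max_{\Omega\times\Theta}\nm{F},\qquad
\overline{\eps}\tq\min_{\theta\in\Theta}\max_{x\in\Omega}\nm{F(x,\theta)}.
\]
The on-trajectory loss is the continuous function
\[
\ell(\theta)\tq\max_{x\in\Gamma}\nm{F(x,\theta)}
=\limsup_{t\to\infty}\nm{F(x_d(t),\theta)}.
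\]
Its minimum over $\Theta$ is denoted by $\eps^*$ and its set of minimizers by
$\Theta^*$. Thus $\eps^*\leq\overline{\eps}\leq M$. The loss may have any
number of local and global minima. The current approximation error is
$G(t)\tq F(x(t),\hth(t))$.

\subsection{Adaptive Thermodynamic Update Law}

Following \cite{APD}, a function $\mu(x,\hth,t)\in\RR^n$ defines the
temperature $T\tq e^\top\mu$. It is required that $T\geq0$, that $\mu$ and
$\partial\mu/\partial\hth$ be continuous, and that $\partial\mu/\partial\hth$
be bounded for $x\in\Omega$, $\hth\in\Theta$, and $t\geq0$. For gains
$\gamma,k_T>0$, define
\[
v\tq\tfrac12(p+1)\gamma k_T\mu,\qquad H\tq e^\top v,\qquad
D\tq\frac{\gamma}{p+1}.
\]
The \emph{heat rate} $H$ is a constant multiple of $T$, and
$2DH=\gamma^2k_TT$. With $J\tq\Phi'+\partial v/\partial\hth$, the update law
\cite[Eq.~(32)]{APD} becomes
\begin{equation}
\dd\hth=\gamma(J^\top e-\sigma\hth)\dd t+\sqrt{2DH}\,\dd\omega
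-\dd\mathfrak{k},\label{eq:update}
\end{equation}
where $\hth(0)\in\Theta$ is arbitrary and $\sigma(t)\geq0$ is bounded and
continuous. The projection in \cite{APD} switches on the sign of a Wiener
increment, which does not define an It\^o integral. It is therefore replaced
by reflection, as in \cite{Patil26}. Let $\Lambda>0$ bound $\nm{\Phi'}$ and
$\nm{J}$ on $\Omega\times\Theta$ for all $t$.

Two temperature laws are designed by specifying $v$. The \emph{saturated law}
is
\begin{equation}
v=\frac{\beta e}{\sqrt{\nm{e}^2+\eta(t)^2}},\label{eq:sat}
\end{equation}
with amplitude $\beta\geq0$ and a continuous width $\eta(t)>0$. For
$\alpha\in(0,1)$, let $\psi(t)\tq R(1+t)^{-\alpha}$. The \emph{logarithmic
law} is
\begin{equation}
v=\frac{\ln\left(1+(1+t)^{1-\alpha}y\right)}{\ln(1/y)}\,\frac{e}{\nm{e}},
\qquad y\tq\frac{\nm{e}}{\psi(t)},\label{eq:log}
\end{equation}
with $v=0$ at $e=0$. It is defined and $\mathcal{C}^1$ for $y<1$, a region
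that solutions will be shown never to leave.

For any law and $a>0$, the \emph{layer radius} $r_a(t)$ is the supremum of
$\nm{e}$ over the states at time $t$ with $\nm{e}\leq R$ and $H<a\nm{e}$
(zero if there are none). Consequently,
\begin{equation}
\nm{e}\leq H/a+r_a(t)\qquad\text{whenever }\nm{e}\leq R.\label{eq:layer}
\end{equation}
For (\ref{eq:sat}) and $a<\beta$, $r_a\leq a\eta/\sqrt{\beta^2-a^2}$.

\subsection{Controller and Closed-Loop Error System}

The controller is that of \cite[Eq.~(22)]{APD},
\[
u=g^+(x)\big(\dot{x}_d-k_ee-\Phi(x,\hth)-v\big),
\]
with $k_e>0$. Substitution into (\ref{eq:plant}) gives
\begin{equation}
\dot{e}=G-k_ee-v.\label{eq:error}
\end{equation}
For $\theta\in\Theta$, let $\zeta_\theta\tq\nm{\hth-\theta}\leq2\bth$. While
$\nm{e}\leq R$, It\^o's formula, (\ref{eq:refl}), and $pD\leq\gamma$ give
\begin{equation}
\dd\big(\tfrac12\zeta_\theta^2\big)\leq
\gamma\big(\Lambda\zeta_\theta\nm{e}+H+2\bth^2\sigma\big)\dd t+\dd N_\theta,
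\label{eq:ito}
\end{equation}
where $\dd N_\theta=\sqrt{2DH}(\hth-\theta)^\top\dd\omega$ and
$\dd\langle N_\theta\rangle=2DH\zeta_\theta^2\dd t$. On an interval starting
at time $s$, one may also take $\theta=\hth(s)$.

\begin{lem}\label{lem:env}
Let $\rho:\RR_{\geq0}\to(0,R]$ be $\mathcal{C}^1$ with $\nm{e(0)}<\rho(0)$.
Suppose that $v$ is bounded on $\{\nm{e}\leq\rho(t)\}$ and that
$k_e\rho+H/\rho+\dot{\rho}>M$ whenever $\nm{e}=\rho(t)$. Then
(\ref{eq:update}), (\ref{eq:error}) has a solution for all time. Every
solution satisfies $\nm{e(t)}<\rho(t)$, and $\dot{e}$ and $u$ have
deterministic bounds.
\end{lem}
\begin{IEEEproof}
The paths of $e$ are $\mathcal{C}^1$. At a first time with $\nm{e}=\rho$,
(\ref{eq:error}) would give $\frac{\dd}{\dd t}(\nm{e}-\rho)<0$, which is
impossible. The bounds on $\dot{e}$ and $u$ follow by compactness. For
existence, evaluate the coefficients at the radial projection of $e$ onto the
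ball of radius $\rho(t)$. They become bounded and continuous, so a solution
exists, and by the first argument it never leaves that ball.
\end{IEEEproof}

\begin{lem}\label{lem:log}
For the law (\ref{eq:log}) and any positive gains, Lemma~\ref{lem:env} applies
with some $\rho<\psi$. In particular, $\nm{v}\leq\overline{v}$ for a constant
$\overline{v}$. Moreover, for each $a>0$,
\begin{equation}
\lim_{t\to\infty}t^{h(a)}r_a(t)=R,\qquad
h(a)\tq\alpha+\frac{1-\alpha}{1+a}.\label{eq:ra}
\end{equation}
\end{lem}
\begin{IEEEproof}
The magnitude $\nm{v}$ increases strictly from $0$ to $\infty$ as $y$
increases from $0$ to $1$. Let $\rho=\psi\,(2+2t)^{-\delta}$ with
$0<\delta\leq(1-\alpha)/2$, so that $|\dot{\rho}|\leq R$. On $\nm{e}=\rho$,
the denominator in (\ref{eq:log}) is $\delta\ln(2+2t)$, and
\[
\tfrac12(1+t)^{(1-\alpha)/2}\leq(1+t)^{1-\alpha}y\leq1+t.
\]
Hence $c_\alpha/\delta\leq\nm{v}\leq1/\delta$ there, with $c_\alpha>0$
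depending only on $\alpha$. It suffices to take $\delta$ so small that
$c_\alpha/\delta>M+R$ and $2^{-\delta}R>\nm{e(0)}$.

Next, $r_a=\psi y$, where $y$ solves $y^a+(1+t)^{1-\alpha}y^{1+a}=1$. Thus
$y\to0$ and $(1+t)^{1-\alpha}y^{1+a}\to1$, which is (\ref{eq:ra}).
\end{IEEEproof}

The function $h$ is strictly decreasing, with $h(0)=1$. Different levels of
approximation error will therefore produce temperatures of different
polynomial orders.

\section{Stability Analysis}

\subsection{Heat Inequality}

For $\theta^*\in\Theta$ and constants $w,A>0$, the Lyapunov function
candidate $W$ is defined by
\begin{equation}
V\tq\tfrac12\nm{e}^2+\tfrac{w}{2}\zeta_{\theta^*}^2,\qquad
W\tq\frac{1-\exp(-AV)}{A}.\label{eq:W}
\end{equation}
Since $W$ is concave in $V$, the noise contributes a negative It\^o term
proportional to $H\zeta_{\theta^*}^2$. This term, rather than the feedback,
will absorb the effect of the weight error.

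\begin{thm}\label{thm:heat}
Let $\theta^*\in\Theta$ and $0\leq\eps<a$, let $r(t)\geq0$ be locally
integrable, and let $t_0$ be a stopping time. Suppose that a solution of
(\ref{eq:update}), (\ref{eq:error}) satisfies, for $t\geq t_0$,
$\nm{e}\leq R$ and
\begin{equation}
\nm{F(x,\theta^*)}\leq\eps+k_e\nm{e},\qquad\nm{e}\leq H/a+r.\label{eq:hyp}
\end{equation}
Then, a.s., for all finite $t\geq t_0$,
\begin{equation}
\int_{t_0}^t(H+\nm{e})\dd s\leq
C\Big(1+\Xi+\int_{t_0}^t(r+\sigma)\dd s\Big),\label{eq:heat}
\end{equation}
where $\Xi\geq0$, ${\rm P}(\Xi>\xi)\leq\exp(-\xi)$, and $C$ depends only on
$a,\eps,\Lambda,\gamma,p,R$, and $\bth$.
\end{thm}

By (\ref{eq:layer}), every temperature law that keeps $\nm{e}\leq R$
satisfies (\ref{eq:hyp}) with $t_0=0$, $\eps=\overline{\eps}$, and $r=r_a$,
for a suitable $\theta^*$.

\begin{IEEEproof}
Let $c\tq(1-\eps/a)/3$, $w\tq c/\gamma$, $\zeta\tq\zeta_{\theta^*}$, and
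$N\tq wN_{\theta^*}$. Since $\Theta$ is convex,
$\nm{G}\leq\nm{F(x,\theta^*)}+\Lambda\zeta$. Hence
$e^\top\dot{e}\leq(\eps+\Lambda\zeta)\nm{e}-H$. Adding $w$ times
(\ref{eq:ito}) and using $c\leq1/3$ yields
\[
\dd V\leq\big[(\eps+2\Lambda\zeta)\nm{e}-(1-c)H+\bth^2\sigma\big]\dd t+\dd N.
\]
Let $C_1\tq a+4\Lambda\bth+\bth^2$. The second inequality in (\ref{eq:hyp})
gives
\[
\dd V\leq\Big[\Big(\frac{2\Lambda\zeta}{a}-2c\Big)H+C_1(r+\sigma)\Big]\dd t
+\dd N.
\]
Now $2\Lambda\zeta/a\leq c+\Lambda^2\zeta^2/(ca^2)$ and
$\dd\langle N\rangle=2w^2DH\zeta^2\dd t$. With $A\tq\Lambda^2/(ca^2w^2D)$,
it follows that
\[
\dd V-\tfrac{A}{2}\dd\langle N\rangle\leq[-cH+C_1(r+\sigma)]\dd t+\dd N.
\]
By It\^o's formula, $\dd W$ equals $\exp(-AV)$ times the left side. Define
\[
Y\tq\int_{t_0}^t\exp(-AV)H\dd s,\qquad N'\tq\int_{t_0}^t\exp(-AV)\dd N,
\]
both zero for $t\leq t_0$. Since
$0\leq W\leq V\leq\overline{V}\tq R^2/2+2w\bth^2$,
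\[
cY\leq\overline{V}+C_1\int_{t_0}^t(r+\sigma)\dd s+N'.
\]
Also $\langle N'\rangle\leq8w^2D\bth^2Y$. Lemma~\ref{lem:mart}(i) with
$\lambda=c/(8w^2D\bth^2)$ gives $N'\leq\Xi/\lambda+cY/2$ for all $t$.
Therefore,
\[
\int_{t_0}^tH\dd s\leq\frac{2\exp(A\overline{V})}{c}
\Big(\overline{V}+\frac{\Xi}{\lambda}+C_1\int_{t_0}^t(r+\sigma)\dd s\Big).
\]
The bound on the integral of $\nm{e}$ follows from (\ref{eq:hyp}).
\end{IEEEproof}

The proof does not use the functional form of $v$. It also applies when $v$
depends on an additional controller state.

\subsection{Saturated Temperature Law}

Set $\eps_0\tq\eps^*$ if $F(\cdot,\theta^*)$ is $k_e$-Lipschitz on $\Omega$
for some $\theta^*\in\Theta^*$, and $\eps_0\tq\overline{\eps}$ otherwise.

\begin{thm}\label{thm:sat}
Consider the law (\ref{eq:sat}) with $k_eR>M$ and
$\int_0^\infty(\eta+\sigma)\dd t<\infty$, and let $\hth(0)\in\Theta$ be
arbitrary.
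\begin{enumerate}
\item[(a)] If $\beta>\eps_0$ is constant, then a.s.\ $e$ is integrable,
\begin{equation}
e(t)\to0,\qquad\hth(t)\to\hth_\infty,\label{eq:conv}
\end{equation}
and the random limit satisfies $\ell(\hth_\infty)\leq\beta$.
\item[(b)] If $\beta<\eps^*$ is constant, then (\ref{eq:conv}) has probability
zero.
\item[(c)] If $\beta(t)=\min\{k_eR+1,\,\nu\int_0^t\nm{e}\dd s\}$ with
$\nu>0$, then (\ref{eq:conv}) holds a.s. For each $\delta\in(0,1]$ there is
$c_\delta>0$, independent of $\nu$ and $\hth(0)$, such that
\[
{\rm P}\big(\ell(\hth_\infty)>\eps_0+\delta\big)\leq\exp(1-c_\delta/\nu).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:env} applies with $\rho=R$; its proof is unaffected by the
integrator in (c). By the definition of $\eps_0$, for each $\eps>\eps_0$ the
first inequality in (\ref{eq:hyp}) holds for some $\theta^*$ after a
deterministic time $t_1$.

For (a), take $\eps_0<\eps<a<\beta$, $t_0=t_1$, and
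$r=a\eta/\sqrt{\beta^2-a^2}$. By Theorem~\ref{thm:heat}, $H$ and $e$ are
a.s.\ integrable. Since $\dot{e}$ is bounded, $e\to0$.

Fix $\theta\in\Theta$. The integral of the right side of (\ref{eq:ito})
converges by Lemma~\ref{lem:mart}(ii). Thus $\zeta_\theta^2$ is a convergent
process minus a nondecreasing one. It is nonnegative, so it converges. The
difference $\zeta_\theta^2-\zeta_0^2=\nm{\theta}^2-2\theta^\top\hth$ then
converges for $p$ linearly independent choices of $\theta$. Hence $\hth$
converges.

On any path satisfying (\ref{eq:conv}), integrating (\ref{eq:error}) over
$[t,t+\tau]$ gives
\[
\limsup_{t\to\infty}\Big\Vert\frac1\tau\int_t^{t+\tau}
F(x_d(s),\hth_\infty)\dd s\Big\Vert\leq\sup_t\beta.
\]
The integrand is uniformly continuous. Letting $\tau\to0$ yields
\begin{equation}
\ell(\hth_\infty)\leq\sup_t\beta.\label{eq:limit}
\end{equation}
This completes (a). It also proves (b), since $\ell\geq\eps^*$.

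For (c), take $\eps_0<\eps<a<\beta_1\tq\eps_0+\delta/2$, and note that
$\beta_1<k_eR+1$. Let $t_0$ be the first time $t\geq t_1$ with
$\beta(t)\geq\beta_1$. Then (\ref{eq:hyp}) holds for $t\geq t_0$ with
$r=a\eta/\sqrt{\beta_1^2-a^2}$. Whether or not $t_0$ is finite,
$\nu\int_0^{t_0}\nm{e}\dd s\leq\beta_1+\nu Rt_1$. Theorem~\ref{thm:heat} gives
\[
\sup_t\beta\leq\nu\int_0^\infty\nm{e}\dd s\leq\beta_1+\nu C'(1+\Xi),
\]
with $C'$ independent of $\nu$ and $\hth(0)$. Since $H\leq(k_eR+1)\nm{e}$,
(\ref{eq:conv}) follows as in (a). The tail bound on $\Xi$ and
(\ref{eq:limit}) give the claim with $c_\delta=\delta/(2C')$.
\end{IEEEproof}

\begin{rem}
When $\eps_0=\eps^*$, parts (a) and (b) identify the exact amplitude
threshold. The sets $\{\ell\leq\beta\}$ shrink to $\Theta^*$ as
$\beta\downarrow\eps^*$, so the ultimate distance of $(e,\hth)$ from
$\{0\}\times\Theta^*$ can then be made arbitrarily small with probability one.
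If $\eta$ and $\sigma$ are positive constants, with $k_eR>M$ and
$\beta>\eps_0$, Theorem~\ref{thm:heat} instead gives
$\limsup_t\frac1t\int_0^t\nm{e}\dd s\leq C(\eta+\sigma)$ a.s., with $C$
independent of $\eta$ and $\sigma$.
\end{rem}

\subsection{Logarithmic Temperature Law}

The next lemma shows that, under (\ref{eq:log}), the temperature reveals the
size of the unmeasured error $G$.

\begin{lem}\label{lem:thermo}
Consider the law (\ref{eq:log}) with integrable $\sigma$. A.s., for every
$S>0$,
\begin{equation}
\lim_{t\to\infty}\max_{0\leq s\leq S}\nm{\hth(t+s)-\hth(t)}=0,
\label{eq:slow}
\end{equation}
and, for every $0<a<b$ and all sufficiently large $t$,
\begin{align}
\nm{G(t)}\leq a\ &\Longrightarrow\ H(t)\leq t^{-h(b)},\label{eq:cold}\\
\nm{G(t)}\geq b\ &\Longrightarrow\ H(t)\geq t^{-h(a)}.\label{eq:hot}
\end{align}
\end{lem}
\begin{IEEEproof}
For integers $j\geq1$, apply (\ref{eq:ito}) on $[j,j+1]$ with
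$\theta=\hth(j)$. Since $\nm{e}\leq\psi$ and $H\leq\overline{v}\psi$, the
drift integral tends to zero and the quadratic variation is
$O(j^{-\alpha})$. By Lemma~\ref{lem:mart}(i) with $\lambda=j^{\alpha/2}$ and
$\xi=2\ln j$, the supremum of the martingale increment is
$O(j^{-\alpha/2}\ln j)$ outside an event of probability at most $j^{-2}$. The
Borel--Cantelli lemma gives (\ref{eq:slow}). Since $\dot{x}$ is bounded, $G$
is then uniformly continuous. The rest of the argument is pathwise.

Let $a'\tq(a+b)/2$, $\delta\tq(b-a)/4$, and $\varrho\tq Rt^{-h(a')}$. There is
$\tau>0$ such that, for large $t$ and all $s\in[t-\tau,t]$,
\begin{gather*}
\nm{G(s)-k_ee(s)-G(t)}\leq\delta,\qquad\nm{e(s)}<\delta\tau/2,\\
\varrho/2\leq r_{a'}(s)\leq2\varrho.
\end{gather*}

Suppose that $\nm{G(t)}\leq a$. Whenever $\nm{e(s)}\geq2\varrho$ in this
window, $\nm{v}\geq a'$, so $\frac{\dd}{\dd s}\nm{e}\leq a+\delta-a'=-\delta$.
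This cannot persist throughout the window, and the level $2\varrho$ cannot be
crossed upward. Hence $H(t)\leq2\overline{v}\varrho$. Since $h(a')>h(b)$,
(\ref{eq:cold}) follows.

Suppose that $\nm{G(t)}\geq b$. Let ${\bf n}\tq G(t)/\nm{G(t)}$ and
$\varrho'\tq a'\varrho/(2\overline{v})$. If ${\bf n}^\top e(s)\leq\varrho'$,
then ${\bf n}^\top v\leq a'$. Indeed, either $\nm{e}\leq\varrho/2$ and
$\nm{v}\leq a'$, or $\nm{e}>\varrho/2$ and
\[
{\bf n}^\top v=\nm{v}\,\frac{{\bf n}^\top e}{\nm{e}}
\leq\frac{2\overline{v}\varrho'}{\varrho}=a'.
\]
At such times ${\bf n}^\top\dot{e}\geq b-\delta-a'=\delta$. This cannot
persist throughout the window, and the level $\varrho'$ cannot be crossed
downward. Hence $\nm{e(t)}\geq\varrho'$. Since $h(a')<h(a)$, for large $t$ one
has $\varrho'>r_a(t)$ and $H(t)\geq a\varrho'\geq t^{-h(a)}$.
\end{IEEEproof}

For $b\geq\eps^*$, define the exponent
\[
I(b)\tq h(\eps^*)-h(b)=\frac{(1-\alpha)(b-\eps^*)}{(1+\eps^*)(1+b)}.
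\]

\begin{thm}\label{thm:log}
Consider the law (\ref{eq:log}) with any $R>\nm{e(0)}$, $\alpha\in(0,1)$,
$k_e,\gamma,k_T>0$, $\hth(0)\in\Theta$, and integrable $\sigma$. The following
hold with probability one.
\begin{enumerate}
\item[(a)] The input is bounded, and $\nm{e(t)}<R(1+t)^{-\alpha}$ for all
$t\geq0$.
\item[(b)] For every $b>\eps^*$, $\fr\{\nm{G}\geq b\}\leq t^{-I(b)+o(1)}$.
\item[(c)] If the reference is recurrent, then
$\fr\{\ell(\hth)\geq b\}\leq t^{-I(b)+o(1)}$ for every $b>\eps^*$. In
particular,
\[
\lim_{t\to\infty}\frac1t\int_0^t{\rm dist}\big(\hth(s),\Theta^*\big)\dd s=0.
\]
\item[(d)] If the reference is recurrent and $\eps^*>0$, then for every
nonempty relatively open set $\mathcal{O}\subset\Theta$,
\begin{equation}
\lim_{t\to\infty}\frac{\ln\fr\{\hth\in\mathcal{O}\}}{\ln t}
=-I\big(\inf\nolimits_{\mathcal{O}}\ell\big).\label{eq:boltz}
\end{equation}
\end{enumerate}
\end{thm}
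\begin{IEEEproof}
Part (a) is Lemma~\ref{lem:log}. Let $Q(t)\tq\int_0^tH\dd s$ and
$q\tq1-h(\eps^*)$, so that $q+h(b)=1-I(b)$. Limits in auxiliary constants are
taken along sequences, so only countably many null sets are discarded.

\underline{Step 1: upper bound on the heat.} Let $\theta^*\in\Theta^*$ and
$\eps^*<\eps<a$. By (a), $\nm{F(x,\theta^*)}\leq\eps$ after a deterministic
time. Theorem~\ref{thm:heat} and (\ref{eq:ra}) give $Q(t)=O(t^{1-h(a)})$.
Letting $a\downarrow\eps^*$ yields
\begin{equation}
Q(t)\leq t^{q+o(1)}.\label{eq:Qup}
\end{equation}
For $0<a<b$, (\ref{eq:hot}) implies
\[
t\,\fr\{\nm{G}\geq b\}\leq t^{h(a)}Q(t)+O(1).
\]
Letting $a\uparrow b$ proves (b).

\underline{Step 2: recurrent references.} Let $0<a<b$, and suppose that
$\ell(\hth(s))\geq b$. Some $x'\in\Gamma$ then has
$\nm{F(x',\hth(s))}\geq b$. By recurrence and the bound on $\dot{x}_d$, for
any fixed $\delta>0$ there are $S,\tau>0$, independent of $s$ and $x'$, such
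that $\nm{x_d-x'}\leq\delta$ on a subinterval of $[s,s+S]$ of length $\tau$.
For small $\delta$ and large $s$, part (a), (\ref{eq:slow}), and the uniform
continuity of $F$ give $\nm{G}\geq(a+b)/2$ on this subinterval. By
(\ref{eq:hot}),
\[
Q(s+S)-Q(s)\geq\tau(s+S)^{-h(a)}.
\]
The integral of the left side over $s\in[0,t]$ is at most $SQ(t+S)$. Thus
\begin{equation}
t\,\fr\{\ell(\hth)\geq b\}\leq\frac{S}{\tau}(t+S)^{h(a)}Q(t+S)+O(1).
\label{eq:window}
\end{equation}
Using (\ref{eq:Qup}) and letting $a\uparrow b$ gives the bound in (c). The
limit in (c) follows since $\{\ell\leq b\}$ shrinks to $\Theta^*$ as
$b\downarrow\eps^*$. The same bound gives the upper estimate in
(\ref{eq:boltz}), which is trivial when $\inf_{\mathcal{O}}\ell=\eps^*$.

Assume from now on that $\eps^*>0$, so $q>0$. For $b=\eps^*$, the left side of
(\ref{eq:window}) equals $t$. Letting $a\uparrow\eps^*$ and using
(\ref{eq:Qup}) yields
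\begin{equation}
Q(t)=t^{q+o(1)}.\label{eq:Q}
\end{equation}

\underline{Step 3: every ball receives a fixed share of the heat.} Let
$B\tq\{\theta\in\Theta:\nm{\theta-\theta_0}<\varrho\}$ with
$\theta_0\in\Theta$ and $\varrho>0$, and let
$Q_B(t)\tq\int_0^tH{\bf 1}_{\{\hth\in B\}}\dd s$. Take $a=\eps^*/2$ and
$V_0\tq\frac12\zeta_{\theta_0}^2$. By (\ref{eq:layer}) and (\ref{eq:ito}),
\[
\dd V_0\leq C_2(H+r_a+\sigma)\dd t+\dd N_{\theta_0}
\]
for a constant $C_2$. Define $W_0$ from $V_0$ as in (\ref{eq:W}), now with
$A=(C_2+1)/(D\varrho^2)$. The drift of $W_0$ is at most
\[
\exp(-AV_0)\big(C_2-AD\zeta_{\theta_0}^2\big)H+C_2(r_a+\sigma).
\]
The coefficient of $H$ is at most $C_2$ in $B$. Outside $B$ it is at most
$-c_0$, where $c_0\tq\exp(-2A\bth^2)$. The martingale part of $W_0$ has
quadratic variation $O(Q)$, so it is $o(Q)$ by Lemma~\ref{lem:mart}(ii). Since
$h(a)>h(\eps^*)$, (\ref{eq:ra}) and (\ref{eq:Q}) give
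$\int_0^t(r_a+\sigma)\dd s=o(Q)$. As $W_0$ is bounded,
\[
c_0(Q-Q_B)\leq C_2Q_B+o(Q).
\]
Therefore $\liminf_tQ_B/Q>0$.

\underline{Step 4: from heat to time.} Let $b>\sup_B\ell$ and
$\iota\in(0,1)$. Since ${\rm dist}(x(s),\Gamma)\to0$, (\ref{eq:cold}) gives
$H(s)\leq s^{-h(b)}$ for all large $s$ with $\hth(s)\in B$. Hence, for large
$t$,
\[
Q_B(t)\leq Q(t^\iota)+t^{1-\iota h(b)}\,\fr\{\hth\in B\}.
\]
By (\ref{eq:Q}), $Q(t^\iota)=o(Q(t))$. Step 3 then gives
$\fr\{\hth\in B\}\geq t^{q-1+\iota h(b)+o(1)}$. Letting $\iota\uparrow1$ and
$b\downarrow\sup_B\ell$ gives the exponent $-I(\sup_B\ell)$. Every
$\mathcal{O}$ contains balls from a fixed countable base with $\sup_B\ell$
arbitrarily close to $\inf_{\mathcal{O}}\ell$. This proves (\ref{eq:boltz}).
\end{IEEEproof}

\begin{rem}
Under the hypotheses of (d), the exponent in (c) is attained by every open set
whose lowest loss is $b$. The exceptional times therefore cannot be removed
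for this law. The exponent depends on loss values alone, whatever the barriers
between the minima.
\end{rem}

\begin{rem}
The envelope in (a) cannot in general be replaced by a prescribed integrable
one. Take $n=p=1$, $x_d=0$, $\Phi=\theta$, $\Theta=[-m,m]$, $f=m$, and
$\hth(0)=0$. Fix $\gamma$ and an integrable $\psi$, and suppose that a law
independent of $\hth$ ensures $|e|\leq\psi$. By (\ref{eq:error}),
$\int H\dd t\leq\frac12\psi(0)^2+2m\int\psi\dd t$. It\^o's formula gives
${\rm E}\hth(t)^2\leq2\gamma{\rm E}\int(m\psi+H)\dd t=O(m)$, uniformly in $t$.
Part (c) would force the time average of ${\rm E}\hth^2$ to tend to $m^2$,
which is impossible for large $m$.
\end{rem}

\subsection{Quadratic Temperature Law}

Let $\mu=c_\mu e$ with $c_\mu>0$, as in simulation S2 of \cite{APD}, and let
$\sigma$ be constant. Define
\[
K\tq k_e+\tfrac12(p+1)\gamma k_Tc_\mu,\qquad
\kappa\tq\frac{K}{\gamma k_Tc_\mu}.
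\]
If $x_d$ is almost periodic, then every continuous function of $x_d$ has a
time mean, attained uniformly in the starting time. In that case, let
$L(\theta)$ be the mean of $\nm{F(x_d,\theta)}^2$.

\begin{thm}\label{thm:quad}
Consider the law $\mu=c_\mu e$ with $KR>M$ and any $\hth(0)\in\Theta$.
\begin{enumerate}
\item[(a)] If $\sigma>0$ and
$\limsup_t\frac1t\int_0^t\nm{F(x_d,0)}\dd s>0$, then a.s.\ $e\not\to0$ and
$\hth$ visits every nonempty open subset of $\Theta$ at arbitrarily late
times.
\item[(b)] Let $x_d$ be almost periodic, $\partial^2\Phi/\partial\theta^2$ be
continuous, and $L>0$ on $\Theta$. Define
$\overline{L}\tq\int_\Theta L^{-\kappa}\dd\theta\big/
\int_\Theta L^{-\kappa-1}\dd\theta$. If $K\to\infty$ and $K\sigma\to0$ with
$\gamma$ and $\kappa$ fixed, then
\[
\limsup_{t\to\infty}\Big|\frac1t\int_0^t{\rm E}\nm{G}^2\dd s
-\overline{L}\Big|\to0,
\]
and the same holds with $Ke$ in place of $G$. For every $\varrho\in(0,1]$,
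\begin{equation}
\overline{L}\leq\varrho^{-p/(\kappa+1)}
\Big(\min_\Theta\sqrt{L}+2\Lambda\bth\varrho\Big)^2.\label{eq:oracle}
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:env} applies with $\rho=R$. Below, $C$ denotes deterministic
constants.

\underline{Part (a).} Retaining the forgetting term in It\^o's formula gives
\[
\dd\big(\tfrac12\nm{\hth}^2\big)\leq
\big(C\nm{e}-\gamma\sigma\nm{\hth}^2\big)\dd t+\dd N_0,
\]
and $N_0=o(t)$ by Lemma~\ref{lem:mart}(ii). On the event $\{e\to0\}$, the time
average of $\nm{\hth}$ therefore tends to zero. On the same event, integrating
(\ref{eq:error}) gives
\[
\Big\Vert\int_t^{t+\tau}F(x_d,0)\dd s\Big\Vert
\leq\Lambda\int_t^{t+\tau}\nm{\hth}\dd s+o(1).
\]
Divide by $\tau$, average over $t$, and let $\tau\to0$. By uniform continuity,
the time average of $\nm{F(x_d,0)}$ tends to zero, contrary to the hypothesis.
Thus $e\not\to0$ a.s.

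Fix $\delta>0$ and a ball $B$ of radius $\varrho$ about $\theta_0\in\Theta$.
Since $\dot{e}$ is bounded, there is $\tau>0$ such that $\nm{e(t)}\geq\delta$
implies $\nm{e}\geq\delta/2$ on $[t,t+\tau]$. Let $t_1$ be the first time with
$\nm{e}\geq\delta$, and $t_{j+1}$ the first such time from $t_j+\tau$ on.
Define $\tilde{N}$ like $N_{\theta_0}$, except that $\hth-\theta_0$ is
replaced by a fixed vector of norm $\varrho$ when $\hth\in B$.

If $t_j<\infty$, the quadratic variation of $\tilde{N}$ over $[t_j,t_j+\tau]$
exceeds a fixed positive constant. Let $C$ bound the drift in (\ref{eq:ito}).
By Lemma~\ref{lem:mart}(iii), given $\mathbb{F}_{t_j}$, there is at least a
fixed positive probability that $\tilde{N}$ falls more than $2\bth^2+C\tau$
below $\tilde{N}(t_j)$ during this interval. If $\hth$ avoided $B$, such a
fall would make $\zeta_{\theta_0}^2$ negative. By the conditional
Borel--Cantelli lemma, $B$ is a.s.\ visited at arbitrarily late times when all
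$t_j$ are finite. Countably many choices of $\delta$ and $B$ prove (a).

\underline{Part (b).} The Neumann problem
\[
{\rm div}(L^{-\kappa}\nabla\chi)=2\kappa L^{-\kappa-1}(L-\overline{L}),
\]
with zero normal derivative on $\partial\Theta$, is uniformly elliptic with
$\mathcal{C}^2$ data, and its right side has integral zero. By the Fredholm
alternative and Schauder theory \cite[Sec.~6.7]{GT}, it has a solution
$\chi\in\mathcal{C}^2(\Theta)$, which does not depend on $K$. Equivalently,
$\frac{L}{2\kappa}\Delta\chi-\frac12\nabla L^\top\nabla\chi=L-\overline{L}$.
The mean of $\Phi'^\top F$ along $x_d$ is $-\frac12\nabla L$. Hence
\[
Z(x,\theta)\tq\nabla\chi^\top\Phi'^\top F
+\frac{\nm{F}^2}{2\kappa}\Delta\chi-\nm{F}^2
\]
has mean $-\overline{L}$ along $x_d$ for every $\theta$. By equicontinuity,
this mean is attained uniformly in $\theta$ and in the starting time.

Let $\bar{e}\tq Ke$, so that $\dot{\bar{e}}=K(G-\bar{e})$. After a
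deterministic time $t_K$, $\nm{\bar{e}}\leq M+1$ and $H\leq(M+1)^2/K$. For
$K\sigma\leq1$, (\ref{eq:ito}) gives
\begin{equation}
{\rm E}\nm{\hth(t)-\hth(s)}^2\leq C(t-s)/K,\qquad t\geq s\geq t_K,
\label{eq:incr}
\end{equation}
with $C$ independent of $K$. Up to a decaying term, $\bar{e}(t)$ is the
average of $G(s)$ with weight $K\exp(-K(t-s))$. By (\ref{eq:incr}) and the
uniform continuity of $F$,
\begin{equation}
\lim_{K\to\infty}\limsup_{t\to\infty}
{\rm E}\nm{\bar{e}(t)-F(x_d(t),\hth(t))}=0,\label{eq:fast}
\end{equation}
and likewise with $G$ in place of $\bar{e}$.

Apply It\^o's formula to the bounded process $\chi(\hth)$. The reflection term
vanishes by the boundary condition. For each $K$, the time average of
\[
{\rm E}\Big[\nabla\chi^\top(\Phi'^\top\bar{e}-K\sigma\hth)
+\frac{\nm{\bar{e}}^2}{2\kappa}\Delta\chi\Big]
\]
therefore tends to zero. By (\ref{eq:fast}), the upper and lower long-run
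averages of ${\rm E}[(Z+\nm{F}^2)(x_d,\hth)]$ tend to zero as $K\to\infty$.

Next, split time into windows of length $S$ and freeze $\hth$ at the start of
each. For fixed $S$, (\ref{eq:incr}) shows that the resulting change in
${\rm E}Z(x_d,\hth)$ vanishes as $K\to\infty$. Letting $S\to\infty$ afterward
shows that the long-run averages of ${\rm E}Z(x_d,\hth)$ tend to
$-\overline{L}$. Subtraction and (\ref{eq:fast}) give both limits.

Finally, let $X$ be the average of $L^{-\kappa-1}$ over $\Theta$. Jensen's
inequality gives $\overline{L}\leq X^{-1/(\kappa+1)}$. If $\theta_1$ minimizes
$L$, the set $\theta_1+\varrho(\Theta-\theta_1)\subset\Theta$ has relative
volume $\varrho^p$, and $\sqrt{L}\leq\sqrt{L(\theta_1)}+2\Lambda\bth\varrho$
on it. The resulting lower bound on $X$ gives (\ref{eq:oracle}).
\end{IEEEproof}

Power-law invariant densities such as $L^{-\kappa-1}$ are known for gradient
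diffusions with loss-proportional variance \cite{BM,Woj}. Part (b) shows that
this density governs the error of the LyLA-Therm closed loop. By
(\ref{eq:oracle}), $\overline{L}\to\min_\Theta L$ as $\kappa\to\infty$.

\begin{rem}
Part (a) shows that \cite[Thm.~1]{APD} cannot hold as stated for the reflected
law. In its notation, take $\gamma=1$, $\mu=e$, $z(0)=0$, a ball $\Theta$
about the origin, an ideal weight $\theta^*\neq0$, a fixed domain
$\mathcal{D}$ of radius above $2\bth$, and $k_e=\sigma$ large. Then
${\tt b}_1/{\tt b}_2$ is close to $\bth^2$. For
$\bth<\varrho<\bth+\nm{\theta^*}$, that theorem assigns positive probability
to $\sup_{s\geq t}\nm{\hth(s)-\theta^*}\leq\varrho$. Under the hypothesis of
(a), this probability is zero. The difficulty is the infinite-horizon supremum
in \cite[Lem.~1]{APD}, which already fails for an Ornstein--Uhlenbeck process.
That lemma is not used here.
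\end{rem}

\section{Examples}

Two scalar examples show that the noise is essential in
Theorem~\ref{thm:sat}. In both, $g=1$, $\sigma=0$, and $\overline{\eps}=0$,
and (\ref{eq:sat}) is used with $k_eR>M$ and integrable $\eta$. Thus $e\to0$
a.s.\ for every $\beta>0$ and all initial weights. The baseline has the same
controller, but the diffusion is deleted from (\ref{eq:update}).

First, let $\Phi=\theta^3-3\theta$, $\Theta=[-3,3]$, $f=4$, $x_d=0$, and
$\beta<2$. The baseline law $\dot{\hth}=3\gamma(\hth^2-1)e$ cannot cross
$\hth=1$, and $\Phi\leq2$ on $[-3,1]$. Every $\hth(0)<1$ therefore gives
$\dot{e}\geq2-\beta-k_ee$, so $\liminf_te\geq(2-\beta)/k_e>0$.

Second, let $\Phi$ be a fully connected $\tanh$ network with at least one
hidden layer, let $\Theta$ be a ball about the origin, and let $x_d=\sin t$.
Let $f=\Phi(\cdot,\theta^*)$, with $\theta^*\in\Theta$, be nonconstant on
$[-1,1]$. From $\hth(0)=0$, the baseline moves only the output bias, since all
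other entries of $\Phi'$ remain zero. If $e\to0$, this bias is asymptotically
constant over each period. The argument for (\ref{eq:limit}) then gives
$\max f-\min f\leq2\beta$ on $[-1,1]$. The baseline thus fails for all
sufficiently small $\beta$.

\section{Conclusion}

With reflection, an integrable forgetting factor, and a suitable temperature
law, the LyLA-Therm controller tracks asymptotically with probability one from
any initial weights. Under a semiglobal gain condition, the saturated law
makes the weights converge once its amplitude exceeds the reconstruction
error. The logarithmic law needs no gain condition and attains the globally
optimal on-trajectory error level in time average. Both results rest on a
concave Lyapunov function, whose It\^o term absorbs the nonlinearity in the
weights.

These are long-run guarantees. The constant in (\ref{eq:heat}) grows
exponentially with the number of weights, and both designed laws have
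incremental gains that become unbounded in time, although the input stays
bounded. Transient performance, measurement noise, and off-trajectory
approximation remain to be studied.

\end{document}
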